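# A direct proof of the polyhedral description of inverse-feasible objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the objectives for which a given feasible solution of a pure integer program is optimal. For nonnegative integer data in which no column exceeds the right-hand side, Schaefer described these objectives as the projection of a polyhedron of superadditive functions. We give a short, self-contained proof of his theorem that invokes no duality theorem and has no case analysis.

**Keywords** Inverse optimization · Integer programming · Superadditive functions · Value function

## 1 Introduction

We study inverse integer programming, in which the constraints and a feasible solution $x^0$ are fixed, and one seeks the objectives that make $x^0$ optimal. Ahuja and Orlin [1] treated inverse linear programming by duality. For integer programs with nonnegative integer data and no column exceeding the right-hand side $b$, Schaefer [8, Theorem 2] showed that these objectives are the projection of a polyhedron. Its auxiliary variables are the values of a superadditive function on the lattice points between $\mathbf 0$ and $b$. Lamperski and Schaefer [5] later considered mixed-integer programs. Chan et al. [3] survey the area.

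The proof in [8] extends the function from this finite lattice to $\mathbb R^m$ by a three-part formula. It then bounds the extension in a lemma, checks monotonicity, checks superadditivity in five cases, and appeals to superadditive duality. The theorem can also be deduced from strong duality for the finite linear programming form of the superadditive dual, for which see Wolsey [9], Nemhauser and Wolsey [7], and Ajayi et al. [2, Theorem 4]. That is the closest earlier work, but citing it only moves the proof elsewhere.

We prove the theorem from the definitions, in two steps. A feasible solution splits $b$ into columns and a slack vector, which gives one inclusion. Feasible solutions can be added, which gives the other. Both ideas are classical: the first is a form of superadditive weak duality [7, 9], and the second is the superadditivity of the value function, found for knapsack functions in Gilmore and Gomory [4]. We claim neither as new. Our contribution is to reduce the whole proof to one inequality and one set inclusion.

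## 2 Preliminaries

Let $A\in\mathbb Z_+^{m\times n}$ have columns $a_j$, $j\in J=\{1,\dots,n\}$, let $b\in\mathbb Z_+^m$, and put

$$\hat B=\{\beta\in\mathbb Z^m : \mathbf 0\le\beta\le b\},\qquad S(\beta)=\{x\in\mathbb Z^n_+ : Ax\le\beta\}.$$

Throughout, we assume that $a_j\in\hat B$ for every $j\in J$. Fix $x^0\in S(b)$ and a set $D\subseteq\mathbb R^n$ of admissible objectives. The set of *inverse-feasible* objectives is

$$D^*=\{d\in D : d^Tx\le d^Tx^0 \text{ for all } x\in S(b)\}.$$

The setting of [8] is the special case in which $b$ is strictly positive and $D=\{d\in\mathbb R^n_+ : Gd\le g\}$.

Adding the inequalities $Ax\le\beta_1$ and $Ay\le\beta_2$ shows that

$$S(\beta_1)+S(\beta_2)\subseteq S(\beta_1+\beta_2). \tag{1}$$

## 3 Describing the inverse-feasible objectives

Let $P$ be the set of pairs $(\phi,d)$, with $\phi:\hat B\to\mathbb R$ and $d\in D$, that satisfy

$$
\begin{aligned}
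d_j&\le\phi(a_j) &&\forall j\in J, &&\text{(2a)}\\
\phi(b)&=d^Tx^0, && &&\text{(2b)}\\
\phi(\beta_1)+\phi(\beta_2)&\le\phi(\beta_1+\beta_2) &&\forall\beta_1,\beta_2,\beta_1+\beta_2\in\hat B,\quad &&\text{(2c)}\\
\phi(\beta_2)&\le\phi(\beta_1) &&\forall\beta_1,\beta_2\in\hat B,\ \beta_1\ge\beta_2,\quad &&\text{(2d)}\\
\phi(\mathbf 0)&=0, && &&\text{(2e)}\\
\phi(\beta)&\ge0 &&\forall\beta\in\hat B. &&\text{(2f)}
\end{aligned}
$$

This is system (5) of [8], and $P$ is a polyhedron whenever $D$ is one. We write $\operatorname{proj}_D(P)$ for the set of $d$ such that $(\phi,d)\in P$ for some $\phi$.

**Theorem 1** (Schaefer [8]) *Under the assumptions of Sect. 2, $D^*=\operatorname{proj}_D(P)$.*

*Proof* $\operatorname{proj}_D(P)\subseteq D^*$: Let $(\phi,d)\in P$ and $x\in S(b)$. Write $b$ as the sum of the slack $b-Ax$ and $x_j$ copies of each column $a_j$. These summands are nonnegative integer vectors, so every partial sum lies in $\hat B$, and (2c) applies as we add them one at a time. Therefore

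$$d^Tx\ \overset{\text{(2a,f)}}{\le}\ \phi(b-Ax)+\sum_{j\in J}x_j\,\phi(a_j)\ \overset{\text{(2c)}}{\le}\ \phi(b)\ \overset{\text{(2b)}}{=}\ d^Tx^0. \tag{3}$$

$D^*\subseteq\operatorname{proj}_D(P)$: Let $d\in D^*$, and put $\phi(\beta)=\sup\{d^Tx : x\in S(\beta)\}$ for $\beta\in\hat B$. Since $\mathbf 0\in S(\beta)\subseteq S(b)$, we have $0\le\phi(\beta)\le d^Tx^0$, so $\phi$ is finite and satisfies (2f). The $j$th unit vector lies in $S(a_j)$, which gives (2a). The optimality of $x^0$ gives (2b), and taking suprema in (1) gives (2c). Finally, (2c) and (2f) imply (2d) and (2e), because $\phi(\beta_1)-\phi(\beta_2)\ge\phi(\beta_1-\beta_2)\ge0$ for $\beta_1\ge\beta_2$, and $0\le2\phi(\mathbf 0)\le\phi(\mathbf 0)$. □

The extension to $\mathbb R^m$ is unnecessary because the partial sums never leave $\hat B$. The proof also saves two steps of the usual duality argument. First, that argument passes through $\phi(Ax)$, using (2e) when $x=\mathbf 0$ and (2d) to reach $\phi(b)$. Counting the slack as a summand removes both uses. Second, we need no general result on finiteness or attainment of the value function, because $x^0$ itself supplies the bound. In particular, zero columns, which can make the integer program unbounded, need no separate treatment.

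Inclusion (1) also proves the companion result [8, Theorem 3], which is obtained there from the polyhedral description and complementary slackness.

**Proposition 1** *Let $d\in D^*$ and $\hat x\in\mathbb Z^n_+$ with $\hat x\le x^0$. Then $\hat x$ maximizes $d^Tx$ over $S(A\hat x)$, and $x^0-\hat x$ maximizes $d^Tx$ over $S(b-A\hat x)$.*

*Proof* The two vectors lie in the respective sets and sum to $x^0$. If either could be improved within its set, then by (1) the new sum would be a point of $S(b)$ better than $x^0$. □

## 4 Solving the inverse problem

The derivation of (3) adds only columns, so most of the constraints of $P$ can be discarded. Let $R$ be the set of pairs $(\phi,d)$, with $d\in D$, that satisfy (2b), (2f) and

$$\phi(\beta)+d_j\le\phi(\beta+a_j)\qquad\forall j\in J,\ \ \beta,\beta+a_j\in\hat B. \tag{4}$$

**Proposition 2** *Under the assumptions of Sect. 2, $D^*=\operatorname{proj}_D(R)$.*

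*Proof* Constraints (2a) and (2c) imply (4), so $P\subseteq R$, and Theorem 1 gives $D^*\subseteq\operatorname{proj}_D(R)$. Conversely, let $(\phi,d)\in R$ and $x\in S(b)$. Summing (4) along the partial sums used for (3), starting from the slack, gives $d^Tx\le\phi(b)-\phi(b-Ax)\le d^Tx^0$. □

Inequalities (4) are the standard longest-path conditions of dynamic programming [4, 7]. Proposition 2 is thus an application of the approach of Ahuja and Orlin [1] to that network. Lyu et al. [6] use a shortest-path network in the same way for the inverse Gomory corner relaxation.

Suppose that $D$ is a polyhedron, $d^0$ is a target objective and $v\in\mathbb R^n_+$ is a vector of weights. The inverse problem under the weighted $L_1$ norm is then the linear program

$$\min\left\{v^T(\alpha+\gamma) : (\phi,\,d^0+\alpha-\gamma)\in R,\ \ \alpha,\gamma\in\mathbb R^n_+\right\}.$$

Apart from sign restrictions and the description of $D$, it has at most $n|\hat B|+1$ constraints. For $m=5$, $n=10$ and all $b_i=9$, this is at most $10^6+1$, compared with about $10^9$ in [8, Table 1]. The size is still exponential in $m$.

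## 5 Conclusions

For pure integer programs with nonnegative integer data and columns bounded by the right-hand side, Schaefer's description follows from inequality (3) and inclusion (1). Nonnegativity is what keeps the partial sums inside $\hat B$, so the argument as given does not cover matrices with negative entries. It also does not cover continuous variables.
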